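# Yogurts That Cannot Be Inverted: Identification and Estimation of Random-Utility Models without Invertible Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several vectors of mean utilities generate the same market shares, demand shocks cannot be recovered, and the usual instrumental-variables argument breaks down. Bonnet, Galichon, Hsieh, O'Hara and Shum left open whether structural parameters can then be identified and estimated. I answer this question for markets in which instruments are independent of the shocks, shift demand and cost indices additively, and affect prices, like the shocks, only through those indices.

Under support and relevance conditions, and with no model of firm conduct, demand is nonparametrically identified up to location in every additive random-utility model, even one in which no market can be inverted. The same holds for non-additive models without indifference, wherever the outside share is positive. The proof replaces inversion by an identity between Minkowski sums of sets of mean utilities, and uses their lattice structure to cancel terms.

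If costs can be recovered from prices, arbitrarily small variation in the instruments identifies the taste distribution of the pure characteristics model, under curvature, rank and outcome-support conditions. A counterexample shows that the restriction on pricing cannot be dropped. When the instrument density is known, a weighted least squares estimator is root-$T$ normal under smoothness and tail conditions.

*Keywords:* random utility, non-invertible demand, nonparametric identification, lattices, pure characteristics model

*JEL Classification:* C14, C35, L13

## 1. Introduction

Empirical work on differentiated products usually starts from a random-utility model. A consumer with taste shock $\varepsilon\sim P$ buys the alternative $j$ that maximizes $\mathcal U_{\varepsilon j}(\delta_j,q)$, where $\delta_j$ is a mean utility and $q$ collects prices and characteristics. Market shares are
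$$s=\sigma(\delta,q),\qquad \delta=x+\xi .$$
The researcher observes $x$ but not $\xi$, and prices respond to $\xi$. Since Berry (1994) and Berry, Levinsohn and Pakes (1995), the standard remedy has been to solve this system for $\xi$ and require the solution to be orthogonal to instruments.

Bonnet, Galichon, Hsieh, O'Hara and Shum (2022), hereafter BGHOS, showed that solving for $\delta$ is a two-sided matching problem whose solutions form a lattice. In the pure characteristics model with separate consumer segments, the lattice can contain a continuum of points. In a footnote to their empirical section, they record an open question: how can utility coefficients and the distribution of random coefficients be identified and estimated in that case?

The difficulty is that $\xi$ is no longer a function of the data. Discarding the markets that cannot be inverted selects on $\xi$. Keeping them turns moment equalities into inequalities. Proposition 2 below shows that a single flat piece of demand, however short, can destroy identification, even when the instruments have full support and are independent of $\xi$.

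### 1.1. Contribution

Point identification returns under a restriction on pricing. Firms may react to the demand index $x+\xi$ and to a cost index $z+\omega$, but not separately to the observed and unobserved parts of either. I maintain this restriction and the independence of $(x,z)$ from $(\xi,\omega)$.

1. **Identification without inversion.** Suppose that the instruments have full support or that the shocks have a normal component. Suppose also that the instruments are relevant and that the set of possible prices does not depend on $\delta$. Theorem 1 then identifies, up to location:
   - the outside share in every model considered;
   - all of demand in every additive model;
   - demand wherever the outside share is positive, in every model without indifference.

   Under rank conditions, this identifies the law of the random coefficients in the pure characteristics model. Theorem 2 removes the condition on possible prices when demand is continuous and part of the share distribution has a density.

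2. **Small variation in the instruments.** Theorem 3 allows an arbitrarily small instrument support without a normal component. It requires continuous demand, recoverable costs and a curvature condition on the shock density. Inverse demand is then identified up to countably many constants. In the pure characteristics model with continuously distributed characteristics, these constants vanish.

3. **Estimation.** With finitely many connected consumer segments, non-invertible markets can be detected from their shares. Theorem 4 shows that a weighted regression of $x$ on inverse demand, run on the remaining markets, has no selection bias. It is root-$T$ normal when the instrument density is known and smoothness and tail conditions hold.

### 1.2. Related literature

**Identification with invertible demand.** The closest results are Matzkin (2008) and the change-of-variables theorem of Berry and Haile (2014). The index structure, independence and the device of integrating over instruments come from those papers. They require a one-to-one relation between shocks and outcomes. Berry and Haile obtain it from connected substitutes (Berry, Gandhi and Haile 2013), recoverable costs and a unique equilibrium. Theorems 1 and 2 use none of the three.

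Berry and Haile (2018) treat small instrument supports in the invertible case, and Theorem 3 borrows their idea of restricting the Hessian of the log density. Dunker, Hoderlein and Kaido (2023) and Borusyak, Chen, Hull and Lei (2025) also assume invertibility.

**Set-valued shocks.** Beresteanu, Molchanov and Molinari (2011) and Chesher and Rosen (2017) characterize identified sets when shocks are only known to lie in a set. Bugni, Horowitz and Zhang (2026) do so for demand with an unobserved outside share. BGHOS announce work by Hsieh, Montero and Shum on their question, which I have not seen. Zero shares are studied by Gandhi, Lu and Shi (2023), who attribute them to sampling, and by Dubé, Hortaçsu and Joo (2021), who model consideration sets.

**Methods.** Eliminating an unknown common factor by cross-convolution is an idea from blind channel identification (Xu, Liu, Tong and Kailath 1995). Inverse-density weighting follows Lewbel (2000). The monotonicity arguments of Lemma 1 are standard and appear in related form in BGHOS.

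### 1.3. Organization

Section 2 describes the model, and Section 3 contains the main results. Section 4 treats small instrument supports, Section 5 treats estimation, and Section 6 concludes. Proofs are in the appendix.

## 2. The framework

### 2.1. Basic assumptions

Let $\mathcal J=\{1,\dots,J\}$ and $\mathcal J_0=\mathcal J\cup\{0\}$. Write $\mathcal S^\circ$ for the set of probability vectors on $\mathcal J_0$ with positive entries. Lebesgue measure on shares refers to the $J$ inside coordinates. The vector $q$ ranges over a Borel subset of a Euclidean space.

Vector inequalities are componentwise, $\ll$ means strict inequality in every coordinate, and $\vee$ is the componentwise maximum. A scalar added to a vector is added to each coordinate.

**Assumption 1 (Regularity of utility).** Utilities are jointly measurable. For all $\varepsilon$, $q$ and $j\in\mathcal J$, the map $\delta_j\mapsto\mathcal U_{\varepsilon j}(\delta_j,q)$ is continuous and strictly increasing. It equals the outside utility $\mathcal U_{\varepsilon0}(q)$ at some $\zeta_{\varepsilon j}(q)\in\mathbb R$.

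Ties go to the alternative with the lowest label. Hence
$$\sigma_0(\delta,q)=P\big(\zeta_\varepsilon(q)\ge\delta\big).\tag{2.1}$$
The model is *additive* if $\mathcal U_{\varepsilon j}-\mathcal U_{\varepsilon0}=\delta_j-\zeta_{\varepsilon j}(q)$.

The next assumption follows from the no-indifference condition of BGHOS. It is used only where stated.

**Assumption 2 (No indifference).** For each $(\delta,q)$, almost every consumer has a unique best alternative.

Each market has observed instruments $W=(x,z)\in\mathbb R^J\times\mathbb R^k$ and unobserved shocks $\Xi=(\xi,\omega)$ with law $F$. Here $k\ge0$.

**Assumption 3 (Indices).** $\Xi$ is independent of $W$. Put $V=(\delta,c)=W+\Xi$. Given $(W,\Xi)$, the vector $Q$ of prices and characteristics has a law $K(\cdot\mid V)$ that depends only on $V$. The researcher observes $W$ and the outcome $Y=(S,Q)$, where $S=\sigma(\delta,Q)$.

The kernel $K$ is unknown. It can describe competition, collusion, mixed strategies or random selection among equilibria. It also absorbs any further cost shocks that are independent of $(W,\Xi)$. The dependence between $\xi$ and $\omega$ is unrestricted.

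**Assumption 4 (Variation).** $W$ has a density $h$, and one of the following holds:

(a) $h>0$ almost everywhere;

(b) $h>0$ almost everywhere on some nonempty open set, and $F$ is the convolution of a nondegenerate normal law with an arbitrary law.

A *structure* is a list $(\mathcal U,P,F,K)$. Two structures are *equivalent* if they generate the same law of $(W,Y)$. Primes mark the second structure.

For a Borel set $B$ of outcomes and $v=(\delta,c)$, define
$$\varphi_B(v)=K\big(\{q:(\sigma(\delta,q),q)\in B\}\mid v\big),\qquad \pi_B(w)=\int\varphi_B(w+e)\,F(de).$$
Thus $\pi_B(w)=\Pr(Y\in B\mid W=w)$. Under Assumption 4, equivalent structures have $\pi_B=\pi'_B$ almost everywhere on $\mathbb R^{J+k}$. In case (b), this is because both functions are real analytic. The *mass*
$$m(B)=\int\pi_B(w)\,dw=\int\varphi_B(v)\,dv$$
is therefore identified. Since $V$ has an almost everywhere positive density, $m(B)>0$ exactly when $\Pr(Y\in B)>0$.

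### 2.2. Normalization

The unit coefficient on $x$ fixes the scale of $\delta$. Its location is free: adding a vector $a$ to $\xi$, and translating $\mathcal U$ and $K$ accordingly, gives an equivalent structure. The best possible conclusion is thus $\sigma'(\delta+a,q)=\sigma(\delta,q)$ for one constant vector $a$.

### 2.3. Examples

In the *pure characteristics model* (Berry and Pakes 2007), $q$ is a $J\times d$ matrix with rows $q_j^\top$, and
$$\mathcal U_{\varepsilon j}=\delta_j+q_j^\top\nu,\qquad \mathcal U_{\varepsilon0}=0 .$$
The law of $\nu$ includes the mean coefficients on price and the other characteristics. Invertibility can fail in several ways.

**Example 2.1 (Segments).** If the support of $\nu$ is disconnected, a group of products may serve exactly one segment over an open set of values of $\delta$. BGHOS study an instance in their Section 5.2.

**Example 2.2 (Zero shares).** If $q_j$ lies in the convex hull of the other rows, product $j$ sells nothing whenever $\delta_j$ is low enough.

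**Example 2.3 (Finitely many types).** If $\nu$ takes finitely many values, so do the shares. Almost no market can then be inverted.

## 3. Identification without inversion

### 3.1. An exchange identity

Let $\Delta(B)\subset\mathbb R^J$ be the support of the measure $\Pr(\delta\in\cdot\,,\,Y\in B)$. It is the closed set of mean utilities that occur together with outcomes in $B$. Given two structures, call $B$ *capped* if both $\Delta(B)$ and $\Delta'(B)$ are bounded above.

**Proposition 1 (Exchange identity).** *Let two equivalent structures satisfy Assumptions 3 and 4. Let $B_0$ be capped, with $0<m(B_0)<\infty$. Then, for every capped $B$,*
$$\overline{\Delta(B)+\Delta'(B_0)}=\overline{\Delta'(B)+\Delta(B_0)}.\tag{3.1}$$
*If the characteristic function of $F$ has no zeros, (3.1) holds for every Borel $B$.*

Write $\operatorname{top}A$ for the vector of coordinatewise suprema of a set $A$. Taking suprema in (3.1) shows that
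$$a=\operatorname{top}\Delta'(B)-\operatorname{top}\Delta(B)\tag{3.2}$$
is the same for all capped $B$ of positive mass. Upper bounds on mean utilities are therefore identified up to location.

A Minkowski sum cannot be cancelled in general. However, adding a set with a greatest element to a downward-closed set merely translates the latter. The lattice structure of demand supplies the greatest element. The regions where the outside share exceeds a given level supply the downward-closed sets.

### 3.2. The identification theorem

Let $\mu$ be the law of $Q$.

**Assumption 5 (Common support and relevance).**

(a) The law of $(\delta,Q)$ has the same null sets as $\mathrm{Leb}\otimes\mu$.

(b) There are an open set $O\subset\mathcal S^\circ$ and a Borel set $E$ with $0<m(O\times E)<\infty$.

Part (a) holds under any form of conduct if firms observe $\delta$ with independent normal noise, however small. Part (b) concerns the law of the data. It asks that all goods sometimes sell, and that some such outcomes become rare when the instruments are extreme. If $k=0$, it holds whenever $\Pr(S\in\mathcal S^\circ)>0$.

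**Theorem 1 (Identification theorem).** *Let two equivalent structures satisfy Assumptions 1, 3, 4 and 5. There is $a\in\mathbb R^J$ such that the following hold for $\mu$-almost every $q$.*

*(i) $\sigma'_0(\delta+a,q)=\sigma_0(\delta,q)$ for all $\delta$.*

*(ii) If both models are additive, then $\sigma'(\delta+a,q)=\sigma(\delta,q)$ for all $\delta$.*

*(iii) If both satisfy Assumption 2, then $\sigma'(\delta+a,q)=\sigma(\delta,q)$ whenever $\sigma_0(\delta,q)>0$. If in addition the characteristic function of $F$ has no zeros, this holds for all $\delta$.*

Parts (i) and (ii) allow every market to be non-invertible. Under Assumption 4(a), the shocks need have neither a density nor any moments.

**Corollary 1 (Structural parameters).** *In Theorem 1, let both structures be pure characteristics models, and let $Q$ have rank $d$ with positive probability. Then $\nu'$ has the law of $\nu-b$, where $Qb=a$ almost surely. If no $b\ne0$ makes $Qb$ almost surely constant, the entire law of $\nu$ is identified.*

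### 3.3. Dispensing with common support

Fully informed firms may avoid some prices altogether. Demand can still be identified at the combinations of mean utilities and prices that do occur.

**Theorem 2.** *Let two equivalent structures satisfy Assumptions 3 and 4. Suppose that the law of $Y$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\mu$ on some set $B^*$ with $0<m(B^*)<\infty$.*

*(i) If both satisfy Assumptions 1 and 2, there is $a$ such that $\sigma'(\delta+a,Q)=\sigma(\delta,Q)$ almost surely on $\{S_0>0\}$, under the first structure. If the characteristic function of $F$ has no zeros, the restriction $S_0>0$ can be dropped.*

*(ii) Suppose that the characteristic function of $F$ has no zeros. The unrestricted conclusion also holds for jointly measurable demand maps with values in $\mathbb R^J$ that are both continuous in $\delta$ and obey the law of demand*
$$(\sigma(\delta,q)-\sigma(\tilde\delta,q))^\top(\delta-\tilde\delta)\ge0 .$$

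The conclusion covers the non-invertible markets, however unlikely $B^*$ is. Part (ii) includes additive models in which consumers buy bundles and goods may be complements.

### 3.4. The role of the pricing restriction

**Proposition 2.** *Let $J=k=1$, let $W$ have a positive density, and let $\xi$ and $\omega$ be independent standard logistic variables, independent of $W$. Let price be $p=c$ and demand be $\sigma_1(\delta,p)=G(\delta-p)$. Here $G$ is a continuous distribution function that is constant on $[0,\ell]$, with $0<\ell\le1$, and strictly increasing elsewhere.*

*There are a continuous distribution function $G'$, not a translate of $G$, and a joint law of $(W,\xi',p)$ such that:*

- *$\xi'$ is standard logistic and independent of $W$;*
- *$(W,\,G'(x+\xi'-p),\,p)$ has the law of the data.*

The first model satisfies Assumptions 1–5. The second keeps fully independent instruments but does not restrict pricing. Valid instruments alone therefore cannot replace invertibility.

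## 4. Small variation in the instruments

Assumption 4(a) asks for much variation, and Assumption 4(b) relies on analytic continuation. This section uses neither. It adds a condition that first-order conditions for prices typically deliver, and that is vacuous when $k=0$.

**Assumption 6 (Recoverable costs).** There is an unknown Borel map $C$ such that $c=C(\delta,Q)$ almost surely on $\{S\in\mathcal S^\circ\}$.

Let $\mathcal R$ be the set of outcomes $(s,q)$, with $s\in\mathcal S^\circ$, that have exactly one preimage in each of two structures. Denote the preimages by $r(s,q)$ and $r'(s,q)$.

**Theorem 3.** *Let two equivalent structures satisfy Assumptions 1, 2, 3 and 6, and let $W$ have a density that is positive on a nonempty open set $\mathcal W$. Suppose that the shocks have positive continuous densities $f$ and $f'$. Suppose also that $\log f$ is $C^2$, with a Hessian that is nonsingular on a dense set.*

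*(i) There is a countable set that contains $r'(Y)-r(Y)$ almost surely on $\{Y\in\mathcal R\}$.*

*(ii) Let both be pure characteristics models, and let the Lebesgue-absolutely continuous part of the law of $Y$ have a positive density on a set $\mathcal Y$. Then $r'=r$ almost everywhere on $\mathcal Y$.*

*(iii) If moreover $J\ge d$ and $\mathcal Y=\mathcal S^\circ\times E$ for a set $E$ of positive Lebesgue measure, then $\nu$ and $\nu'$ have the same law.*

The density condition in (ii) excludes a constant from the characteristics that carry random coefficients.

The constants in (i) reflect a real ambiguity. Take one good, no prices, $x\in(0,1)$, and a demand curve that is flat on $[0,\ell]$ with $\ell>1$. Stretch the flat piece to $[0,\ell']$. Replace $\xi$ by $\tau(\xi)$, where $\tau$ is an increasing diffeomorphism equal to $\xi$ for $\xi\le0$ and to $\xi+\ell'-\ell$ for $\xi\ge\ell-1$. The law of the data does not change.

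The pure characteristics model escapes this ambiguity because its gaps grow in proportion to the characteristics. Local variation in $q$ then reveals their width.

## 5. Estimation

For $A\subset\mathcal J$, write $s_A=\sum_{j\in A}s_j$.

**Proposition 3.** *Let Assumption 1 hold. Suppose that $\varepsilon$ lies in a separable metric space, that utilities are continuous in $\varepsilon$, and that the support of $P$ has finitely many connected components. If $(s,q)$ has more than one preimage, then for some nonempty $A\subset\mathcal J$, $s_A$ is the total probability of a possibly empty collection of components.*

Known segment sizes thus tell the researcher which markets to discard. Suppose instead that the sizes are unknown and that each $S_A$ has finitely many atoms. In an i.i.d. sample, one can discard every market in which some $S_A$ coincides with its value in another market. With probability tending to one, this removes exactly the markets at atoms, and hence all non-invertible markets.

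Let $B$ be a fixed set of retained outcomes. Let $r_\theta(y)$ be inverse demand in a parametric model, for example the lattice upper bound of BGHOS. From $T$ i.i.d. markets, compute
$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{t=1}^T\frac{1\{Y_t\in B\}}{h(W_t)}\,\big|r_\theta(Y_t)-x_t\big|^2 .$$

**Theorem 4.** *Let Assumption 3 hold, with a known and everywhere positive instrument density $h$. Suppose that:*

1. *$\mathbb E\xi=0$, $0<m(B)<\infty$, and $\delta=r_{\theta_0}(Y)$ on $\{Y\in B\}$;*
2. *$\Theta$ is compact and convex, $\theta_0$ is interior, and $r_\theta$ is $C^2$ in $\theta$, with values and first two derivatives bounded on $B\times\Theta$;*
3. *only $\theta_0$ gives $r_\theta=r_{\theta_0}$ $m$-almost everywhere on $B$, and $\Gamma=\int_B\dot r^\top\dot r\,dm$ is nonsingular, where $\dot r$ is the derivative at $\theta_0$;*
4. *$\mathbb E|\xi|^2<\infty$ and $\mathbb E[1_B(Y)|\xi|^2/h(W)^2]<\infty$.*

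*Then*
$$\sqrt T(\hat\theta-\theta_0)\Rightarrow N(0,\Gamma^{-1}\Omega\Gamma^{-1}),\qquad \Omega=\mathbb E\big[1_B(Y)\,\dot r^\top\xi\xi^\top\dot r/h(W)^2\big].$$

The weights make $\xi$ independent of the outcome. They therefore remove price endogeneity and selection at the same time. Condition 4 holds, for example, if $Y\in B$ confines $V$ to a bounded set, the shocks are normal, and $1/h$ grows at most exponentially.

Consider the pure characteristics model with an intercept $\beta_0$ and $\nu=\beta+\lambda\nu^0$, where $\lambda>0$ and the law of $\nu^0$ is known. If $r^0$ is inverse demand for $\nu^0$, then
$$r_{\theta,j}=\lambda r^0_j-q_j^\top\beta-\beta_0 .$$
Estimation then requires one inversion per market and one weighted linear regression.

## 6. Concluding remarks

Recovering each market's demand shock is unnecessary for identifying demand. Under the index, support and relevance conditions above, the order structure of random utility can take its place.

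These results assume full independence, which is stronger than the usual mean independence. For non-additive models with a positive mass of ties, Theorem 1 identifies only the outside share. The estimator needs invertible markets and a known instrument density, and its weights may be very dispersed when $J$ is large. I do not provide an estimator for models such as Example 2.3, in which almost no market is invertible.

## Appendix. Proofs

### A.1. Preliminaries

**Lemma 1.** *Under Assumption 1, fix $q$, put $\delta_0=0$, and write $\sigma_A=\sum_{j\in A}\sigma_j$.*

*(a) If $\delta\ge\tilde\delta$ on $A\subset\mathcal J_0$ and $\delta\le\tilde\delta$ off $A$, then $\sigma_A(\delta)\ge\sigma_A(\tilde\delta)$.*

*(b) $\sigma_j(\delta\vee\tilde\delta)\le\max\{\sigma_j(\delta),\sigma_j(\tilde\delta)\}$ for every $j\in\mathcal J_0$.*

*(c) $\sigma_0(\delta)\le P(\zeta_j\ge\delta_j)$ and $\sigma_j(\delta)\le P(\zeta_j<\delta_j)$ for $j\in\mathcal J$. Hence compact subsets of $\mathcal S^\circ$ have bounded preimages.*

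*(d) Under Assumption 2, $\sigma$ is continuous, every $s\in\mathcal S^\circ$ has a preimage, and almost every $s$ has only one.*

*Proof.* A consumer who picks $j\in A$ at $\tilde\delta$ still ranks $j$ above every alternative outside $A$ at $\delta$. This gives (a). For (b), suppose that $\delta_j\ge\tilde\delta_j$, and apply (a) with $A=\{j\}$ to $\delta$ and $\delta\vee\tilde\delta$. Part (c) follows from the definition of $\zeta$.

I shall twice use the following fact. A nonempty closed set that is bounded above and closed under $\vee$ contains its top. Indeed, the join of points that approach the supremum in each coordinate approaches the top.

In (d), continuity follows by dominated convergence. The set $\{\delta:\sigma_j(\delta)\le s_j\ \forall j\in\mathcal J\}$ is closed. By (b) and (c), it is also nonempty, bounded above and closed under $\vee$. At its top all the inequalities bind, since a slack coordinate could be raised. This proves existence.

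Next let $s_j<\tilde s_j$ for all $j\in\mathcal J$. Any preimages satisfy $\delta\le\tilde\delta$, because otherwise (a) fails for $A=\{j:\delta_j>\tilde\delta_j\}$. Consider a line along which all inside shares rise. The open intervals between the infimum and supremum of $\delta_j$ over the preimages are disjoint at different points of the line. So only countably many points of the line have several preimages. The set of shares with several preimages is Borel, as shown next, and Fubini's theorem makes it null. $\square$

*Measurability.* Suppose that $\sigma$ is continuous in $\delta$. For a closed cube $H$ with rational corners, the set $I(H)=\{(s,q):s\in\sigma(H,q)\}$ is Borel. It is the set where the infimum of $|\sigma(\delta,q)-s|$ over rational $\delta\in H$ vanishes. The outcomes with several preimages form the union of the sets $I(H_1)\cap I(H_2)$ over disjoint cubes. On the outcomes with exactly one preimage, the inverse is Borel, because it lies in $H$ precisely on $I(H)$.

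*Capped sets.* For two structures satisfying Assumption 1, let
$$C_n=\{(s,q):\ s_0>P(\zeta_j(q)\ge n)\text{ and }s_0>P'(\zeta'_j(q)\ge n)\text{ for all }j\in\mathcal J\}.$$
By Lemma 1(c), every Borel subset of $C_n$ is capped. The sets $C_n$ increase to $\{s_0>0\}$.

### A.2. Proof of Proposition 1

I use one result from Fourier analysis (Rudin 1991, Theorem 9.3). If $D\in L^\infty$, $g\in L^1$ and $D*g=0$, then the tempered distribution $\hat D$ is supported in the zero set of $\hat g$.

Let $\check F$ be the law of $-\Xi$, so that $\pi_B=\varphi_B*\check F=\varphi'_B*\check F'$ almost everywhere. The functions $\varphi_{B_0}$ and $\varphi'_{B_0}$ are integrable. Hence
$$D=\varphi_B*\varphi'_{B_0}-\varphi'_B*\varphi_{B_0}$$
is bounded and continuous. It satisfies
$$D*\check F=\pi_B*\varphi'_{B_0}-\varphi'_B*\pi_{B_0}=0,$$
because both terms equal $\varphi'_B*\varphi'_{B_0}*\check F'$.

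Apply the cited result with $g$ equal to the convolution of $\check F$ and a normal density. It shows that $\hat D$ vanishes on a ball around the origin. If the characteristic function of $F$ has no zeros, it gives $D=0$.

Choose a strictly positive Schwartz function $\chi$ whose Fourier transform is supported in half that ball. For instance, convolve a normal density with $|\psi|^2$, where $\hat\psi$ is a narrow smooth bump. Put
$$N(\delta)=\int D(\delta,c)\chi(\delta,c)\,dc .$$
Then $N$ is integrable. For small $t\in\mathbb R^J$, the Fourier transform of $\chi(v)e^{-it^\top\delta}$ is supported inside the ball. Therefore $\hat N(t)=0$ on a cube around the origin.

If $B$ is capped, $N$ vanishes outside an orthant $\{\delta\le M\}$. With its other arguments fixed and real, $\hat N$ extends in each argument continuously to a closed half-plane and holomorphically to the interior. By Schwarz reflection, such a function vanishes identically if it vanishes on a real interval. Applying this to one coordinate after another gives $\hat N=0$.

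In both cases of the proposition, then, $N=0$ almost everywhere. For every open $H\subset\mathbb R^J$,
$$\iint 1_H(\delta+\tilde\delta)\,\chi(v+\tilde v)\,\varphi_B(v)\varphi'_{B_0}(\tilde v)\,dv\,d\tilde v
=\iint 1_H(\delta+\tilde\delta)\,\chi(v+\tilde v)\,\varphi'_B(v)\varphi_{B_0}(\tilde v)\,dv\,d\tilde v .$$
The integrands are nonnegative, $\chi$ is positive, and $V$ has an almost everywhere positive density in both structures. So the left side is positive exactly when $H$ meets $\Delta(B)+\Delta'(B_0)$. The right side is positive exactly when $H$ meets $\Delta'(B)+\Delta(B_0)$. This proves (3.1). $\square$

### A.3. A cancellation lemma

**Lemma 2.** *Let two equivalent structures satisfy Assumptions 3 and 4, with demand continuous in $\delta$. Suppose that for each $\eta>0$ there is a set $B_\eta$ with $0<m(B_\eta)<\infty$ such that $\Delta(B_\eta)$ and $\Delta'(B_\eta)$ each lie in a cube of side $\eta$. Let $a$ be given by (3.2).*

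*Then $\sigma'(\delta+a,Q)=\sigma(\delta,Q)$ almost surely on $\{Y\in C\}$, under the first structure, for every capped $C$. If the characteristic function of $F$ has no zeros, $C$ may be the set of all outcomes.*

*Proof.* Translate the second structure so that $a=0$. Then $\Delta(B_\eta)$ and $\Delta'(B_\eta)$ lie within sup-distance $\eta$ of their common top. For any Borel $B\subset C$, identity (3.1) puts every point of $\Delta(B)$ within $2\eta$ of $\Delta'(B)$. Letting $\eta\to0$ gives $\Delta(B)\subset\Delta'(B)$.

For a rational closed cube $H$, take $B=\{(s,q)\in C:s\notin\sigma'(H,q)\}$. The set $\Delta'(B)$ misses the interior of $H$, and hence so does $\Delta(B)$. Almost surely on $\{Y\in C\}$, it follows that $S\in\sigma'(H,Q)$ for every rational cube with $\delta$ in its interior. Continuity gives $S=\sigma'(\delta,Q)$. $\square$

### A.4. Proof of Theorem 1

For large $n$, the set $(O\times E)\cap C_n$ is capped and has finite positive mass. So (3.2) defines $a$. Translate the second structure so that $a=0$.

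*Step 1: a set that nearly contains its top.* I claim that for every $\eta>0$ there are a capped $B_0$ with $0<m(B_0)<\infty$ and a point $u\in\Delta'(B_0)$ with $u\ge\operatorname{top}\Delta'(B_0)-2\eta$.

For rational $b\in\mathbb R^{\mathcal J_0}$, let $\Sigma_b$ be the compact set of share vectors with $s\le b$. These sets contain a neighborhood base at every share vector. So some $\Sigma_b\subset O$ has $m(\Sigma_b\times E)>0$. Let
$$L_q=\{\delta:\sigma'(\delta,q)\in\Sigma_b\}.$$
By Lemma 1, $L_q$ is bounded and closed under $\vee$. By Assumption 5(a), it has positive Lebesgue measure for all $q$ in a set $E_0\subset E$ with $\mu(E_0)>0$.

The support of Lebesgue measure restricted to $L_q$ is also closed under $\vee$. To see this, take two points $d,\tilde d$ of that support. Draw two points independently and uniformly from the parts of $L_q$ near $d$ and near $\tilde d$. Their join lies in $L_q$ and is near $d\vee\tilde d$. Its law is absolutely continuous, because the join is piecewise a coordinate projection. Thus $L_q$ has positive measure in every neighborhood of $d\vee\tilde d$.

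The support therefore has a greatest element $t(q)$. This element is measurable in $q$, since $t_j(q)>\rho$ exactly when $L_q\cap\{\delta_j>\rho\}$ has positive measure. Choose $E_1\subset E_0$ of positive measure such that $t(q)$ stays in a cube of side $\eta$ on $E_1$, and $\Sigma_b\times E_1\subset C_n$ for some $n$.

Put $B_0=\Sigma_b\times E_1$. For every $q\in E_1$ we have $t(q)\ge\operatorname{top}\Delta'(B_0)-\eta$. Hence $L_q$ meets $\{\delta\gg\operatorname{top}\Delta'(B_0)-2\eta\}$ in a set of positive measure. Assumption 5(a) gives the claim.

*Step 2: the outside share.* Fix rational vectors $d\ll\tilde d$ and a rational number $\rho>0$. Suppose that
$$E_2=\{q:\sigma_0(\tilde d,q)>\rho>\sigma'_0(d,q)\}$$
has positive measure. Shrink it, keeping positive measure, so that $B=\{s_0>\rho\}\times E_2$ lies in some $C_n$.

Outside shares are nonincreasing in $\delta$. By Assumption 5(a), it follows that $\tilde d\in\Delta(B)$. It also follows that $\Delta'(B)$ lies in the set $\Lambda=\mathbb R^J\setminus\{\delta\gg d\}$, which is closed and downward closed.

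Take $B_0$ and $u$ from Step 1, and let $t$ be the common top of $\Delta(B_0)$ and $\Delta'(B_0)$. By (3.1),
$$\tilde d+u\in\overline{\Delta'(B)+\Delta(B_0)}\subset\Lambda+t .$$
Hence $\tilde d-2\eta\in\Lambda$, which is false for small $\eta$. So $\mu(E_2)=0$.

By (2.1), $\sigma'_0$ is continuous along increasing sequences. If $\sigma_0(\delta,q)>\sigma'_0(\delta,q)$ at some $\delta$, then $q$ belongs to one of the countably many sets $E_2$, with $d\ll\tilde d\ll\delta$. Therefore $\sigma_0(\cdot,q)\le\sigma'_0(\cdot,q)$ for almost every $q$. Exchanging the two structures proves (i).

*Step 3: additive models.* By (2.1), $\sigma_0(\cdot,q)$ determines the law of $\zeta(q)$. In an additive model, this law determines all the shares. This proves (ii).

*Step 4: models without indifference.* Fix $\eta>0$ and $q\in E$. By Lemma 1(d), some $s\in O$ has exactly one preimage in each structure. The preimages of small closed balls around $s$ are compact and decrease to those single points.

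Hence there are a nonempty rational open ball $O_1\subset O$ and rational closed cubes $H,H'$ of side at most $\eta$ such that
$$\sigma(\cdot,q)^{-1}(O_1)\subset H,\qquad\sigma'(\cdot,q)^{-1}(O_1)\subset H'.$$
The preimages are open, so these inclusions can be checked at rational $\delta$. They therefore define a Borel set of values of $q$. There are countably many triples $(O_1,H,H')$, so one of them works on a set $E_3\subset E$ of positive measure.

The set $B_\eta=O_1\times E_3$ has finite mass. Its mass is positive by Assumption 5(a), because the preimages are nonempty and open. Apply Lemma 2 with $C=C_n$ for every $n$, or with all outcomes when the characteristic function has no zeros. Assumption 5(a) and continuity turn the almost sure conclusion into (iii). $\square$

### A.5. Proof of Corollary 1

Here $\zeta(q)=-q\nu$. By Theorem 1(i), $q\nu'$ has the law of $q\nu-a$ for almost every $q$. Choose such a $q$ of rank $d$ and apply a left inverse. This shows that $\nu'$ has the law of $\nu-b$ for some $b$.

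Then $q\nu-qb$ and $q\nu-a$ have the same law for almost every $q$. No probability law on $\mathbb R^J$ is invariant under a nonzero translation, so $qb=a$. $\square$

### A.6. Proof of Theorem 2

For each $q$, almost every $s$ has at most one preimage in each structure. In case (i), this is Lemma 1(d). In case (ii), the inverse of demand is a monotone operator, and a monotone operator on $\mathbb R^J$ is multivalued only on a Lebesgue-null set (Zarantonello 1973).

By absolute continuity, almost every observed outcome in $B^*$ has exactly one preimage in each structure. Partition these outcomes according to the grid cubes of side $\eta$ that contain the two preimages. Some cell $B_\eta$ has positive mass, and its mass is finite. Now apply Lemma 2 with $C=C_n$ for every $n$, or with all outcomes. $\square$

### A.7. Proof of Proposition 2

Put $u=\delta-p$. Given $W=w$, the pair $(u,p)$ has density $g_w(u,p)=f(u+p-x,\,p-z)$, where $f$ is the density of $\Xi$. The function $\log g_w$ is Lipschitz, uniformly in $w$.

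Let $\tau(u)=u+\eta\psi(u)$, where $\psi\ge0$ is a nonzero smooth function supported in $[2,3]$. For small $\eta>0$, $\tau$ is an increasing diffeomorphism. Put $G'=G\circ\tau^{-1}$. It has the same single flat piece as $G$ but differs from $G$, so it is not a translate of $G$.

Replacing $u$ by $\tau(u)$ lowers the conditional distribution function of $\delta$ at $d$ by
$$M_w(d)=\int_2^3\int_{d-\tau(u)}^{d-u}g_w(u,p)\,dp\,du .$$
I offset this change inside the flat piece. Let $b$ be a smooth function supported in $(0,\ell)$ with integral one. With dots denoting derivatives, set
$$\rho_w(u,p)=\partial_u\big[b(u)M_w(u+p)\big]=\dot b(u)M_w(u+p)+b(u)\dot M_w(u+p).$$
The Lipschitz bound gives
$$|M_w(u+p)|+|\dot M_w(u+p)|\le C\eta\,g_w(u,p)\qquad\text{for }u\in[0,\ell],$$
with $C$ independent of $p$ and $w$. Also $\int\rho_w(u,p)\,du=0$ for each $p$. So for small $\eta$, $g_w+\rho_w$ is a positive probability density for every $w$.

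Draw $(u,p)$ from this density, and set $\delta'=p+\tau(u)$ and $\xi'=\delta'-x$. The share is $G'(\delta'-p)=G(u)$. The term $\rho_w$ only moves mass within the flat piece at a fixed price, so the law of $(S,p)$ given $w$ is unchanged.

The same term adds $\int\rho_w(u,d-u)\,du=\dot M_w(d)$ to the density of $\delta'$ at $d$. This cancels the effect of $\tau$. Hence $\xi'$ is standard logistic given every $w$. $\square$

### A.8. Proof of Theorem 3

(i) On $\{Y\in\mathcal R\}$ we have $V=R(Y)$, where $R(y)=(r(y),C(r(y),q))$. Put $m(B)=\int\varphi_B\,dv$. Define $R'$ and $m'$ likewise; the two masses may now differ. For Borel $B\subset\mathcal R$, equivalence gives
$$\int_Bf(R(y)-w)\,m(dy)=\int_Bf'(R'(y)-w)\,m'(dy)$$
for almost every $w\in\mathcal W$.

If $R$ and $R'$ are bounded on $B$, both masses are finite and both sides are continuous in $w$. Equality then holds on all of $\mathcal W$. It follows that $m$ and $m'$ are $\sigma$-finite on $\mathcal R$ and have the same null sets there. Let $\kappa=dm'/dm$. Using rational $w$ and then continuity, we obtain, for $m$-almost every $y\in\mathcal R$,
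$$f(R(y)-w)=\kappa(y)f'(R'(y)-w)\qquad\text{for all }w\in\mathcal W .$$

For a rational open ball $H$, let $\mathcal A_H$ be the set of vectors $\alpha$ such that $\log f(\cdot-\alpha)-\log f'$ is constant on $H$. The last display puts $R'(y)-R(y)$ in $\mathcal A_H$ whenever $H\subset R'(y)-\mathcal W$.

Every point of $\mathcal A_H$ is isolated. Otherwise there are distinct $\alpha_n\to\alpha$ in $\mathcal A_H$ with $(\alpha_n-\alpha)/|\alpha_n-\alpha|$ converging to a unit vector $e$. On $H$ we have $\nabla\log f(v-\alpha_n)=\nabla\log f(v-\alpha)$. Taking difference quotients shows that the Hessian of $\log f$ annihilates $e$ throughout $H-\alpha$, contrary to assumption. So each $\mathcal A_H$ is countable, which proves (i).

(ii) By Lemma 1(d), $\mathcal R$ has full Lebesgue measure. By (i), $r'-r$ takes countably many values on $\mathcal Y$ outside a Lebesgue-null set.

In the pure characteristics model, $\sigma(\lambda\delta,\lambda q)=\sigma(\delta,q)$ for $\lambda>0$. So $r'-r$ is homogeneous of degree one in $q$. A nonzero level set of $r'-r$ meets each ray $\{(s,\lambda q):\lambda>0\}$ at most once, and is therefore null. Thus $r'=r$ almost everywhere on $\mathcal Y$.

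(iii) Choose $q\in E$ of rank $d$ such that $r(\cdot,q)=r'(\cdot,q)$ almost everywhere. With $\delta_0=\zeta_0=0$, the finite convex function
$$\Phi(\delta)=\mathbb E\Big[\max_{j\in\mathcal J_0}(\delta_j-\zeta_j)-\max_{j\in\mathcal J_0}(-\zeta_j)\Big]$$
has the inside shares as its gradient. Its conjugate is infinite outside the simplex. By Lemma 1(d), the conjugate is finite on the interior and has gradient $r(\cdot,q)$ almost everywhere there.

The conjugates of $\Phi$ and $\Phi'$ thus differ by a constant on the interior. Being closed and convex, they do so on the whole simplex. Hence $\sigma(\cdot,q)=\sigma'(\cdot,q)$. By (2.1), $q\nu$ and $q\nu'$ have the same law, and so do $\nu$ and $\nu'$. $\square$

### A.9. Proof of Proposition 3

Label two preimages so that $A=\{j:\tilde\delta_j>\delta_j\}$ is nonempty. Let $D(\varepsilon)$ be the best utility in $A$ minus the best utility in $\mathcal J_0\setminus A$, evaluated at $\delta$. Define $\tilde D$ in the same way at $\tilde\delta$. Both functions are continuous, and $D<\tilde D$. Therefore
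$$s_A\le P(D\ge0)\le P(D+\tilde D>0)\le P(\tilde D>0)\le s_A .$$
The open set $\{D<0<\tilde D\}$ is thus null and misses the support of $P$. It follows that $D+\tilde D$ has no zero on the support, so its sign is constant on each component. Since $s_A=P(D+\tilde D>0)$, the claim follows. $\square$

### A.10. Proof of Theorem 4

For nonnegative measurable $g$, the substitution $v=w+e$ gives
$$\mathbb E\Big[\frac{g(Y,\Xi)}{h(W)}\Big]=\iint g(y,e)\,m(dy)\,F(de).\tag{A.1}$$
On $\{Y\in B\}$ we have $r_\theta(Y)-x=r_\theta(Y)-r_{\theta_0}(Y)+\xi$. By (A.1), each term of the criterion has expectation
$$\int_B|r_\theta-r_{\theta_0}|^2\,dm+m(B)\,\mathbb E|\xi|^2,$$
which is uniquely minimized at $\theta_0$.

Each term and its first two derivatives are bounded by a multiple of $1_B(Y)(1+|\xi|^2)/h(W)$. This bound is integrable by (A.1). The uniform law of large numbers for dominated continuous families on a compact set (Newey and McFadden 1994, Lemma 2.4) gives consistency. It also gives uniform convergence of the average Hessian, whose limit at $\theta_0$ is $2\Gamma$ by (A.1).

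The score at $\theta_0$ is $2\cdot1_B(Y)\dot r^\top\xi/h(W)$. It has mean zero by (A.1) and finite covariance $4\Omega$. Expanding the first-order condition and applying the central limit theorem completes the proof. $\square$
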